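\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\bA}{{\bf A}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title[Breakdown probability of ML($n$)BiCG]{ML($n$)BiCG with Random Shadow Vectors:\\ A Short Proof of the Breakdown Theorem}
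\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a real matrix and a nonzero real initial residual. Yeung proved that, for a Gaussian shadow vector, all the moment matrices of BiCG are almost surely nonsingular if and only if the minimal polynomial of the residual does not vanish at zero. We prove this in a few lines by exhibiting, for each moment matrix, a shadow vector that makes it triangular up to the order of its columns. No factorization or spectral information is used. The argument extends to complex data and to any number $n$ of shadow vectors having a joint density, which includes the extension that Yeung anticipated. With such shadow vectors and in exact arithmetic, ML($n$)BiCG almost surely finds a solution whenever its affine Krylov space contains one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When BiCG \cite{fletcher} is applied to $\bA\bx={\bf b}$, its residuals are made orthogonal to the Krylov subspaces generated by $\bA^H$ and a shadow vector $\bq_1$. ML($n$)BiCG, the method underlying ML($n$)BiCGStab \cite{yeungchan}, does the same with $n$ shadow vectors. Both can break down through a division by zero. This is excluded if two finite families of moment matrices $\bW_l$ and $\bS_l$ are nonsingular; see \cite{joubert} for $n=1$ and \cite{yeung} for general $n$.

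Let $p_{min}$ be the minimal polynomial of the initial residual $\br_0\ne{\bf 0}$ with respect to $\bA$. For real data, $n=1$ and a standard Gaussian $\bq_1$, Yeung \cite[Theorem 3.1]{yeung} showed that the moment matrices are all nonsingular with probability one if and only if $p_{min}(0)\neq0$. The matrix $\bA$ may be singular or defective. His proof first treats nonsingular $\bA$, using a QR factorization of a shifted Krylov matrix, the rotation invariance of the Gaussian law, and a cofactor expansion with two cases. It then reduces a general $\bA$ to a nonsingular one by a Schur decomposition. Yeung expected the theorem to hold for complex data and $n$ Gaussian shadow vectors. He reports that, for non-defective $\bA$, this is contained in a proof from the work of Sonneveld and van Gijzen on IDR($s$) \cite{sonn}.

In this paper, all of those steps are replaced by one observation. A moment matrix of order $l$ is a Hankel matrix that depends linearly on $\bq_1$, and its first row can be prescribed at will as long as the $l$ Krylov vectors involved are independent. If the first row is $(0,\ldots,0,1)$, the matrix is nonsingular. Hence it is singular at only finitely many points of every line parallel to that shadow vector, and Fubini's theorem finishes the proof.

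The ingredients have a long history. The existence of pairs of starting vectors that avoid Lanczos breakdown goes back to Rutishauser \cite{rutis}, and Joubert \cite{joubert} studied breakdown for random initial guesses. Proving that a Krylov determinant is generically nonzero by finding one good specialization is standard in computer algebra \cite{eberly,kaltofen}. For block Krylov matrices of symmetric matrices, almost sure nonsingularity is proved with eigenvectors and Vandermonde matrices in \cite[Proposition 4.2]{chen} and \cite[Corollary 8]{kressner}. Our special vector is of the kind used in control theory to reach companion form \cite{kailath}. The passage from one shadow vector to $n$ uses a device known from the analysis of the block Wiedemann algorithm \cite{kaltofen}: fill the block with powers of the matrix applied to a single vector. The closest argument is Yeung's own, in which an anti-triangular block of order $l-1$ supplies a leading coefficient. What we add is a choice of direction that makes the whole matrix anti-triangular and does not require $\bA$ to be invertible.

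The paper is organized as follows. The moment matrices are defined in \S\ref{sec:moment}. Yeung's theorem is proved in full in \S\ref{sec:one}. The later sections are not needed for that proof: \S\ref{sec:many} treats several shadow vectors and complex data, \S\ref{sec:alg} draws the consequence for ML($n$)BiCG, and \S\ref{sec:con} concludes.

\section{Moment Matrices}\label{sec:moment}

Fix $\bA\in\C^{N\times N}$ and a nonzero $\br_0\in\C^N$. Let $p_{min}$ be the monic polynomial of least degree with $p_{min}(\bA)\br_0={\bf 0}$, and let $\nu$ be its degree. Given shadow vectors $\bQ=[\bq_1,\ldots,\bq_n]$, put
\begin{equation}\label{eq:p}
\bp_{jn+i}=(\bA^H)^j\bq_i,\qquad 1\le i\le n,\quad j\ge0.
\end{equation}
The moment matrices of order $l=1,\ldots,\nu$ are
\begin{align*}
\bW_l&=[\bp_1,\ldots,\bp_l]^H\,[\br_0,\bA\br_0,\ldots,\bA^{l-1}\br_0],\\
\bS_l&=[\bp_1,\ldots,\bp_l]^H\,[\bA\br_0,\bA^2\br_0,\ldots,\bA^{l}\br_0],
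\end{align*}
and we write
$$
\Delta=\prod_{l=1}^{\nu}\det(\bW_l)\det(\bS_l).
$$
In \cite{yeung}, the symbols $\br_0$, $\bW_l$ and $\bS_l$ carry hats. Densities are always taken with respect to Lebesgue measure, with $\C$ identified with $\R^2$.

\section{A Single Shadow Vector}\label{sec:one}

In this section $n=1$, and $\bA$, $\br_0$ and $\bq_1$ are real.

\begin{lemma}\label{lem:one}
Let $\bv\in\R^N$ be such that $\bv,\bA\bv,\ldots,\bA^{l-1}\bv$ are linearly independent. Then
$$
\bH(\bq)=\big[\,\bq^T\bA^{i+j}\bv\,\big]_{i,j=0}^{l-1}
$$
is nonsingular for almost every $\bq\in\R^N$.
\end{lemma}

\begin{proof}
By independence, there is a $\bu\in\R^N$ with
$$
\bu^T[\bv,\bA\bv,\ldots,\bA^{l-1}\bv]=[0,\ldots,0,1].
$$
The matrix $\bH(\bu)$ has ones on its antidiagonal and zeros above it, so it is nonsingular. Therefore
$$
\bH(\bq+\tau\bu)=\bH(\bq)+\tau\bH(\bu)
$$
is singular only when $-\tau$ is an eigenvalue of $\bH(\bu)^{-1}\bH(\bq)$. Thus every line parallel to $\bu$ meets the closed set $\{\bq:\det\bH(\bq)=0\}$ in at most $l$ points. By Fubini's theorem, this set has measure zero.
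\end{proof}

\begin{theorem}[Yeung's theorem]\label{thm:one}
Let $n=1$, $\bA\in\R^{N\times N}$ and ${\bf 0}\ne\br_0\in\R^N$. Let $\bq_1\in\R^N$ be a random vector with a density, for example one with independent $N(0,1)$ entries. Then $\Prob(\Delta=0)=0$ if and only if $p_{min}(0)\ne0$. If $p_{min}(0)=0$, then $\Delta=0$ for every $\bq_1$.
\end{theorem}

\begin{proof}
The only polynomials of degree at most $\nu$ that annihilate $\br_0$ are the scalar multiples of $p_{min}$. Hence $\br_0,\ldots,\bA^{\nu-1}\br_0$ are independent, and $\bA\br_0,\ldots,\bA^{\nu}\br_0$ are independent if and only if $p_{min}(0)\neq0$.

If $p_{min}(0)=0$, the columns of $\bS_\nu$ are therefore dependent for every $\bq_1$. If $p_{min}(0)\neq0$, Lemma~\ref{lem:one} applies for each $l\le\nu$ with $\bv=\br_0$, where $\bH(\bq_1)=\bW_l$, and with $\bv=\bA\br_0$, where $\bH(\bq_1)=\bS_l$. Each of the $2\nu$ factors of $\Delta$ is then almost surely nonzero.
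\end{proof}

\section{Several Shadow Vectors}\label{sec:many}

Now let $n\ge1$ and let the data be complex. The shadow matrix $\bQ$ ranges over ${\mathcal E}$, which may be either $\R^{N\times n}$ or $\C^{N\times n}$.

\begin{lemma}\label{lem:many}
Let $\bv\in\C^N$ be such that $\bv,\bA\bv,\ldots,\bA^{l-1}\bv$ are linearly independent. Then
$$
\bM(\bQ)=[\bp_1,\ldots,\bp_l]^H[\bv,\bA\bv,\ldots,\bA^{l-1}\bv]
$$
is nonsingular for almost every $\bQ\in{\mathcal E}$.
\end{lemma}

\begin{proof}
Choose $\bu\in\C^N$ with $\bu^H[\bv,\bA\bv,\ldots,\bA^{l-1}\bv]=[0,\ldots,0,1]$. For $1\le i\le n$, let $m_i$ be the number of $j\ge0$ with $jn+i\le l$, so that $m_1+\cdots+m_n=l$. Let $\bU$ be the matrix with columns
$$
\bu_i=(\bA^H)^{m_1+\cdots+m_{i-1}}\bu,\qquad 1\le i\le n.
$$
For $\bQ=\bU$, the vectors $\bp_1,\ldots,\bp_l$ are the $(\bA^H)^j\bu_i$ with $0\le j<m_i$. These are $\bu,\bA^H\bu,\ldots,(\bA^H)^{l-1}\bu$ in some order. So $\bM(\bU)$ is a row permutation of $[\bu^H\bA^{i+j}\bv]_{i,j=0}^{l-1}$, which has ones on its antidiagonal and zeros above it. Hence $\bM(\bU)$ is nonsingular.

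If ${\mathcal E}=\R^{N\times n}$, we need a real $\bU$. Write $\bU={\bf X}+\sqrt{-1}\,{\bf Y}$ with ${\bf X},{\bf Y}$ real. The polynomial $z\mapsto\det(\bM({\bf X})+z\bM({\bf Y}))$ is nonzero at $z=-\sqrt{-1}$, and hence at some real $z$. Replace $\bU$ by ${\bf X}+z{\bf Y}$.

In both cases $\bU\in{\mathcal E}$ and $\bM(\bU)$ is nonsingular. For real $\tau$, the matrix $\bM(\bQ+\tau\bU)=\bM(\bQ)+\tau\bM(\bU)$ is singular for at most $l$ values of $\tau$. Fubini's theorem applies as before.
\end{proof}

For instance, $n=2$ and $l=5$ give $\bU=[\bu,(\bA^H)^3\bu]$, and $\bp_1,\ldots,\bp_5$ are the vectors $(\bA^H)^t\bu$ with $t=0,3,1,4,2$.

\begin{theorem}\label{thm:many}
Let $n\ge1$, $\bA\in\C^{N\times N}$ and ${\bf 0}\ne\br_0\in\C^N$. Let $\bQ$ be a random matrix with a density on $\R^{N\times n}$ or on $\C^{N\times n}$. Then $\Prob(\Delta=0)=0$ if and only if $p_{min}(0)\ne0$. If $p_{min}(0)=0$, then $\Delta=0$ for every $\bQ$.
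\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:one} with Lemma~\ref{lem:many} in place of Lemma~\ref{lem:one}.
\end{proof}

\section{Application to ML($n$)BiCG}\label{sec:alg}

\subsection{The Algorithm}
We recall the recurrences of \cite{yeungchan}, as arranged in \cite{yeung}. The initial guess $\bx_0$ is fixed, $\br_0={\bf b}-\bA\bx_0\neq{\bf 0}$, and the arithmetic is exact.

\begin{algorithm}[ML($n$)BiCG]\label{alg}
Set $\bg_0=\br_0$. For $k=1,2,\ldots$, compute
$$
\alpha_k=\frac{\bp_k^H\br_{k-1}}{\bp_k^H\bA\bg_{k-1}},\qquad
\bx_k=\bx_{k-1}+\alpha_k\bg_{k-1},\qquad
\br_k=\br_{k-1}-\alpha_k\bA\bg_{k-1}.
$$
Stop if $\br_k={\bf 0}$. Otherwise, with $k_0=\max(k-n,0)$, compute
$$
\beta_s^{(k)}=-\frac{\bp_{s+1}^H\bA\big(\br_k+\sum_{t=k_0}^{s-1}\beta_t^{(k)}\bg_t\big)}{\bp_{s+1}^H\bA\bg_s}
\quad(s=k_0,\ldots,k-1),\qquad
\bg_k=\br_k+\sum_{s=k_0}^{k-1}\beta_s^{(k)}\bg_s.
$$
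\end{algorithm}

\subsection{Properties}
Let $\K_k=\operatorname{span}\{\br_0,\ldots,\bA^{k-1}\br_0\}$ and $\B_k=\operatorname{span}\{\bp_1,\ldots,\bp_k\}$, with $\K_0=\B_0=\{{\bf 0}\}$. The next fact is part of \cite[Proposition 3.1]{yeung}. We include a proof to keep the paper self-contained.

\begin{proposition}\label{prop}
If $\Delta\neq0$, then Algorithm~\ref{alg} never divides by zero, and it stops at step $\nu$ with a solution $\bx_\nu\in\bx_0+\K_\nu$ of $\bA\bx={\bf b}$.
\end{proposition}

\begin{proof}
For $1\le k\le\nu$, the nonsingularity of $\bW_k$ and $\bS_k$ says that
\begin{equation}\label{eq:nondeg}
{\bf y}\not\perp\B_k\quad\mbox{and}\quad\bA{\bf y}\not\perp\B_k\qquad\mbox{for all nonzero }{\bf y}\in\K_k.
\end{equation}
We show by induction that, for $0\le k<\nu$, the vectors $\br_k$ and $\bg_k$ are defined and
\begin{equation}\label{eq:ind}
\br_k,\bg_k\in\K_{k+1}\setminus\K_k,\qquad \br_k\perp\B_k,\qquad\bA\bg_k\perp\B_k.
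\end{equation}
This is clear for $k=0$. Let $1\le k\le\nu$ and assume \eqref{eq:ind} for all indices $s<k$. By \eqref{eq:nondeg}, the numbers $\bp_{s+1}^H\br_s$ and $\bp_{s+1}^H\bA\bg_s$ are nonzero for these $s$. So every divisor in step $k$ is nonzero, and $\alpha_k\ne0$. The vector $\br_k$ is orthogonal to $\B_{k-1}$ by induction and to $\bp_k$ by the choice of $\alpha_k$. Thus $\br_k\perp\B_k$.

Suppose $k<\nu$. Then $\bA\bg_{k-1}\in\K_{k+1}\setminus\K_k$, and the same follows for $\br_k$ and $\bg_k$. Let $0\le s<k$. By induction, $\bp_{s+1}^H\bA\bg_t=0$ for $s<t<k$. If $s\ge k_0$, the choice of $\beta_s^{(k)}$ therefore gives $\bp_{s+1}^H\bA\bg_k=0$. If $s<k_0$, then $s+1+n\le k$, and \eqref{eq:p} gives
$$
\bp_{s+1}^H\bA\bg_k=\bp_{s+1}^H\bA\br_k=\bp_{s+1+n}^H\br_k=0.
$$
This proves \eqref{eq:ind}.

For $k=\nu$, we have $\br_\nu\in\K_{\nu+1}=\K_\nu$ and $\br_\nu\perp\B_\nu$, so $\br_\nu={\bf 0}$ by \eqref{eq:nondeg}. Finally, the updates give $\bx_k\in\bx_0+\K_k$ and $\br_k={\bf b}-\bA\bx_k$ at every step.
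\end{proof}

\begin{corollary}\label{cor}
Let $\bQ$ have a density on $\R^{N\times n}$ or on $\C^{N\times n}$. If $\bx_0+\K_\nu$ contains a solution of $\bA\bx={\bf b}$, then Algorithm~\ref{alg} almost surely reaches a solution at step $\nu$ without dividing by zero.
\end{corollary}

\begin{proof}
Write the solution as $\bx_0+\psi(\bA)\br_0$ with a polynomial $\psi$. Then $1-\lambda\psi(\lambda)$ annihilates $\br_0$ and so is divisible by $p_{min}$. Hence $p_{min}(0)\neq0$. Apply Theorem~\ref{thm:many} and Proposition~\ref{prop}.
\end{proof}

{\it Remarks}:
\begin{enumerate}
\item[(i)] The density assumption cannot simply be dropped. For $n=1$, $\bA={\bf I}_2$, $\br_0=[1,1]^T$ and a vector $\bq_1$ of independent fair signs, $\Delta=(\bq_1^T\br_0)^2$ vanishes with probability $1/2$. If one fixes $\bq_1=\br_0$, then $\bS_1=0$ for all real $\br_0$ and real skew-symmetric $\bA$, whatever the other shadow vectors are.
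\item[(ii)] ML($n$)BiCGStab can also break down through its minimization parameters, which we do not study. The results on its two algorithms in \cite[\S\S4--5]{yeung} assume $\Delta\neq0$ together with conditions on those parameters. Theorem~\ref{thm:many} supplies the first assumption almost surely, for every $n$, when $p_{min}(0)\ne0$ and $\bQ$ has a density.
\end{enumerate}

\section{Concluding Remarks}\label{sec:con}

The proof of Theorem~\ref{thm:one} uses only the independence of the Krylov vectors and the linearity of the moment matrices in the shadow vector. The eigenvalues of $\bA$ never enter, so singular and defective matrices need no separate treatment. The Gaussian law enters only through having a density. The case of $n$ shadow vectors reduces to the same anti-triangular matrix by a permutation of rows. All of these results concern exact breakdown and give no bound on near-breakdown in floating-point arithmetic.

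\end{document}
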